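\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\tnm}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\Cexp}{C_{\mathsf{exp}}}

\title{Function recovery and hierarchical sampling\\ in the presence of unknown evaluation costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted least-squares recovery in an $n$-dimensional space when an evaluation at $x$ costs $c(x)$. Adcock showed that, if $c$ is known, quasi-best recovery with a constant of order $R$ is possible at expected cost $O(\cB_n(R)\log n)$. Here $\cB_n(R)$ is the smallest integral of $c$ against the Christoffel function of a subdomain with Remez constant at most $R$. We show that $c$ need not be known, provided evaluations can be interrupted. For any $\delta>0$, we obtain an error of the same order at expected cost $O(R^{2+\delta}\cB_n(R)\log^{\delta}n)$. This budget also pays for all earlier estimators in an arbitrary nested sequence of spaces. The factor $R^2$ is unavoidable. For polynomials on a cube of any fixed dimension we remove the logarithm. There, for every cost function, one method attains constant-factor accuracy at a cost within a constant of that of any accurate algorithm that knows $c$.
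\end{abstract}

\section{Introduction}

The approximation of a function $f:D\to\mathbb{C}$ from noisy values
\[
y_i=f(x_i)+e_i,\qquad i=1,\ldots,m,
\]
is a basic task of computational science. Often the values are expensive, but the points are ours to choose. If all values are equally expensive and the estimator lies in a space of dimension $n$, the choice is well understood. It suffices to draw $O(n\log n)$ independent points with density proportional to the Christoffel function \cite{CM,HD}, or $O(n)$ suitably dependent points (see \cite{DC} and its references).

\subsection{Optimal sampling with unknown evaluation costs}

Adcock \cite{A} considered the case where an evaluation at $x$ costs $c(x)$. His main theorem shows that one may sample on a subdomain $\Omega$ where $c$ is small and extrapolate to the rest of $D$. The best $\Omega$ depends on both $c$ and the space. Thus $c$ must be known before sampling begins, and a new design is needed whenever the space is enlarged. For univariate polynomials and costs that grow algebraically at the endpoints, \cite{A} gives two sampling measures, each of which avoids one of these drawbacks. Hierarchical sampling and the multivariate case are posed there as open problems.

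In this paper we remove both drawbacks at once, for arbitrary spaces and cost functions.

\subsection{Setup}\label{ss:setup}

Let $(D,\mathcal{D},\varrho)$ be a probability space. We write $\nm{\cdot}$ and $\nm{\cdot}_\Omega$ for the norms of $L^2_\varrho(D)$ and $L^2_\varrho(\Omega)$. Let $(\cP_n)_{n\in\mathcal{N}}$ be nested subspaces of $L^2_\varrho(D)$ with $\dim\cP_n=n$ and $1\in\cP_n$. The index set $\mathcal{N}\subseteq\mathbb{N}$ is arbitrary, and may be a single integer. Let $f_n$ be the orthogonal projection of $f$ onto $\cP_n$. Our estimators have the form
\begin{equation}\label{wls}
\hat f_n=\operatorname*{argmin}_{p\in\cP_n}\sum_{i}w_i|y_i-p(x_i)|^2,\qquad w_i>0.
\end{equation}

The cost function $c:D\to[1,\infty)$ is measurable. The lower bound fixes the unit of cost. (A cost that is merely positive can be replaced by $\max\{c,c_0\}$, for any $c_0>0$, and rescaled.) An evaluation at $x$ is a \emph{job}, which may be paused and resumed. It \emph{finishes}, and returns a noisy value of $f(x)$, when the total \emph{effort} put into it reaches $c(x)$.

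A method is \emph{cost-blind} if it learns about $c$ only by seeing jobs finish. It is \emph{hierarchical} if it receives the spaces one at a time and outputs $\hat f_n$ before it receives the next space. The spaces do not depend on its random choices. We write $\Cexp(n)$ for the expected total effort spent until $\hat f_n$ is output. This includes unfinished jobs and all the effort spent on earlier spaces. As in \cite{A}, other computations are free. We ask two questions.
\begin{enumerate}
\item[(i)] By how much must the expected cost increase when $c$ is unknown?
\item[(ii)] Can all the estimators up to $\hat f_n$ be obtained for the price of the last one?
\end{enumerate}
The constants implied by $\lesssim$ are absolute, except for dependencies shown as subscripts.

\begin{remark}\label{r:model}
Time limits can replace pausing, at the expense of a factor $4$. Simulate the method with $c$ rounded up to a power of two. Whenever the simulated effort of a job reaches $2^j$, $j\geq0$, run that evaluation from scratch with limit $2^j$. If $c$ is known, as in \cite{A}, no interruption is needed at all: one simulates the method and evaluates $f$ only at the jobs that finish.
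\end{remark}

\subsection{Motivations and related work}

The motivating example of \cite{A} is a parametric PDE solved by an adaptive black-box code. The running time of such a code is seldom known in advance, but a run can be stopped. For Boolean functions, the model of hidden costs described above was studied by Nadimpalli, Qiao and Rubinfeld \cite{NQR}. Hierarchical sampling with uniform costs was developed in \cite{ABC,M}. Selecting vectors with known costs under a spectral constraint is the subject of \cite{LZ}.

Our proofs borrow several ideas. Lemma~\ref{l:pool} uses the barrier method of Batson, Spielman and Srivastava \cite{BSS} in the randomized form of Lee and Sun \cite{LS}. Its supermartingale step is close to the online version of Cohen, Musco and Pachocki \cite[\S4]{CMP}. The charging argument of Lemma~\ref{l:run} is of the kind used for covering problems \cite{BE}; see \cite{EKN} for online semidefinite covering with known costs. Lemma~\ref{l:restart} is a restart strategy in the spirit of \cite{LSZ}, designed to control selection bias as well as running time. Lemma~\ref{l:mz} combines Bernstein and Remez inequalities, as in Kovrijkine's proof of the Logvinenko--Sereda theorem \cite{K}.

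\subsection{Contributions and outline}

In \S\ref{s:back} we recall the main theorem of \cite{A}. Optimized with full knowledge of $c$, it gives an error constant of order $R$, with probability $1-\epsilon$, at cost $8\log(3n/\epsilon)\cB_n(R)$.

In \S\ref{s:gen} we prove our main result, Theorem~\ref{t:main}. A cost-blind hierarchical method attains an error of the same order at cost $O_\delta(R^{2+\delta}\log^\delta(4n)\,\cB_n(R))$, for any $0<\delta\leq1$. For fixed $R$, this is of lower order than the bound of \cite{A}, although neither $c$ nor a good subdomain is given. Proposition~\ref{p:lower} shows that every cost-blind method must lose the factor $R^2$.

In \S\ref{s:poly} we treat polynomials on $(-1,1)^d$. Theorem~\ref{t:poly} gives a cost-blind hierarchical method that competes, for each $c$ and up to constants in cost and accuracy, with all algorithms that know $c$. For $d=1$ and $c(x)=(1-x^2)^{-\alpha}$, $\alpha>1/2$, it lowers the cost in \cite[Thm.~4]{A} from $n^{2\alpha}\log n$ to the optimal $n^{2\alpha}$, and the factor in the $L^2$ error bound from $n$ to a constant. We list what remains open in \S\ref{s:concl}.

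\section{Background and main example}\label{s:back}

\subsection{Christoffel functions, Remez constants and cost}

For measurable $\Omega\subseteq D$, the \emph{Remez constant} $\cR_n(\Omega)$ is the least $R$ such that $\nm{p}\leq R\nm{p}_\Omega$ for all $p\in\cP_n$. When it is finite, the \emph{Christoffel function} of $\Omega$ is
\[
\cK_{n,\Omega}(x)=\sup\{|p(x)|^2:p\in\cP_n,\ \nm{p}_\Omega=1\}=\sum_{j=1}^n|\psi_j(x)|^2,
\]
where the $\psi_j$ form an $L^2_\varrho(\Omega)$-orthonormal basis of $\cP_n$. It increases with $n$, and its integral over $\Omega$ is $n$. We set $\cK_n=\cK_{n,D}$. If $\cR_n(\Omega)\leq R$, then
\begin{equation}\label{KK}
1\leq\cK_k\leq\cK_{k,\Omega}\leq R^2\cK_k,\qquad k\leq n.
\end{equation}

\begin{theorem}[{Adcock \cite[Thm.~2]{A}}]\label{t:adcock}
Draw $m$ independent points with density $v$ with respect to $\varrho$, where $v>0$ on $\Omega$ and $m\geq8\log(3n/\epsilon)\operatorname{ess\,sup}_\Omega(\cK_{n,\Omega}/v)$. Let $w_i=1/(mv(x_i))$. With probability at least $1-\epsilon$, every minimizer in \eqref{wls} satisfies, for all $e$,
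\[
\nm{f-\hat f_n}\leq\nm{f-f_n}+\frac{8\cR_n(\Omega)}{\sqrt\epsilon}\bigl(\nm{f-f_n}+\nm{e}_2\bigr).
\]
\end{theorem}

The expected cost here is $m\int cv\D\varrho\geq8\log(3n/\epsilon)\int_\Omega c\,\cK_{n,\Omega}\D\varrho$. Up to rounding, equality holds for $v=\bbI_\Omega\cK_{n,\Omega}/n$. Among all $v$ and all $\Omega$ with $\cR_n(\Omega)\leq R$, the best cost that Theorem~\ref{t:adcock} provides is therefore $8\log(3n/\epsilon)\cB_n(R)$, where
\[
\cB_n(R)=\inf\Bigl\{\int_\Omega c\,\cK_{n,\Omega}\D\varrho:\cR_n(\Omega)\leq R\Bigr\}.
\]
Note that $\cB_n(R)$ is nondecreasing in $n$.

\subsection{Standard tools}

Write $|g|_w^2=\sum_iw_i|g(x_i)|^2$ and $|e|_w^2=\sum_iw_i|e_i|^2$. If $\nm{p}\leq C|p|_w$ on $\cP_n$, then $\hat f_n$ is unique and
\begin{equation}\label{lsq}
\nm{f-\hat f_n}\leq\nm{f-f_n}+C\bigl(|f-f_n|_w+|e|_w\bigr).
\end{equation}
This holds because $\hat f_n-f_n$ is the $|\cdot|_w$-orthogonal projection of the data $y_i-f_n(x_i)$. We also use three facts from probability.

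\emph{Maximal inequality.} If $Y_1,Y_2,\ldots$ are i.i.d.\ and nonnegative, their averages form a reverse martingale, so
\begin{equation}\label{max}
\bbP\Bigl(\sup_l\frac1l\sum_{j\leq l}Y_j\geq t\Bigr)\leq\frac{\bbE Y_1}{t}.
\end{equation}

\emph{Mecke's formula} \cite[Thm.~4.1]{LP}. If $\Pi$ is a Poisson process with $\sigma$-finite intensity $\nu$ and $h\geq0$ is measurable, then $\bbE\sum_{\xi\in\Pi}h(\xi,\Pi)=\int\bbE h(\xi,\Pi+\delta_\xi)\D\nu(\xi)$.

\emph{Matrix Chernoff bound} \cite[Thm.~1.1]{T}. Let $Z$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $1/L$, with $\bbE Z=I$. Then
\begin{equation}\label{chern}
\bbP(\lambda_{\min}(Z)<3/4)\leq k\,\mathrm{e}^{-L/32}.
\end{equation}
The same bound holds if $\bbE Z=I$ and $Z$ is a fixed positive semidefinite matrix plus a sum of such small matrices over a finite Poisson process. To see this, cut the fixed matrix into small equal pieces, and approximate the process in total variation by binomial processes of the same intensity.

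\subsection{Main example and intuition}

In the main example, $D=(-1,1)^d$ and $\varrho$ is uniform. The space $\cP_n$ consists of the polynomials of total degree less than $k$, or of degree less than $k$ in each variable. In both cases $n\asymp_dk^d$. Even here, no sampling density fixed in advance is safe, since $c$ may fail to be integrable against it. The method has to start many jobs and abandon most of the expensive ones.

The difficulty is to decide which expensive jobs are needed. Our rule is to find a function $p\in\cP_n$ that the finished jobs do not yet detect, and to work on each remaining job in proportion to its weight times $|p(x)|^2$. Any set of jobs that detects all of $\cP_n$ must detect $p$. It therefore receives a fixed share of the effort, even though we cannot identify it.

\section{Recovery in arbitrary spaces}\label{s:gen}

Fix $R\geq1$ and integers $b,J\geq2$. Let $L_n=64\log(4n)$. Until \S\ref{ss:main} we consider only those $n$ for which
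\begin{equation}\label{cond}
R^2L_n^2\leq b^{J-1}.
\end{equation}
In this section, $k$ ranges over $\mathcal{N}$.

\subsection{Candidate points}

Let $\Pi$ be a Poisson process on $D\times\{0,1,\ldots\}$ with intensity $2b^i\D\varrho(x)$ on level $i$. Each point $\xi=(x,i)$ is a job at $x$ with weight $w_\xi=b^{-i}\leq1$. For $X\subseteq\Pi$, write
\[
|g|_X^2=\sum_{(x,i)\in X}b^{-i}|g(x)|^2,\qquad c(X)=\sum_{(x,i)\in X}c(x).
\]
The \emph{candidates} for $\cP_k$ form the almost surely finite set
\[
X_k=\{(x,i)\in\Pi:\cK_k(x)\leq b^i<b^J\cK_k(x)\}.
\]
Exactly $J$ levels are allowed at each $x$, so
\begin{equation}\label{mass}
\bbE|g|_{X_k}^2=2J\nm{g}^2.
\end{equation}
Although the candidates are defined without reference to $c$ or $\Omega$, they contain one cheap set that serves all the spaces up to $\cP_n$. This set is used only in the analysis.

\begin{lemma}\label{l:pool}
Suppose that \eqref{cond} holds and $\cR_n(\Omega)\leq R$. There is a random set $S\subseteq\Pi$ with $\bbE c(S)\leq36b\int_\Omega c\,\cK_{n,\Omega}\D\varrho$ such that, with probability at least $15/16$,
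\begin{equation}\label{good}
|p|_{S\cap X_k}^2\geq\tfrac1{16}\nm{p}_\Omega^2\qquad\text{for all }k\leq n\text{ and }p\in\cP_k.
\end{equation}
\end{lemma}

\begin{proof}
Write $L=L_n$, $H_k=\cK_{k,\Omega}$ and $H=H_n=|\psi|^2$, where $\psi=(\psi_1,\ldots,\psi_n)^\top$. For $t\geq1$, let $\lceil t\rceil_b$ be the least power of $b$ that is at least $t$. The sets
\[
E_k=\{x\in\Omega:H(x)\leq LH_k(x)\}
\]
increase to $E_n=\Omega$. Let $U_k=E_k\setminus\bigcup_{j<k}E_j$. Fix an integer $m\geq2bLn$. Split $\Pi$ at random into $2m$ independent Poisson processes $\Pi_1,\ldots,\Pi_m,\Pi_1',\ldots,\Pi_m'$, each with intensity $b^i\D\varrho/m$.

\emph{Step 1: a barrier process.} Start with the $n\times n$ matrix $M=I/8$. Go through the pairs $(k,s)$ with $k\leq n$ and $1\leq s\leq m$ in lexicographic order. At step $(k,s)$, use the current $M$ to define
\[
z_s(x)=\psi(x)^*M^{-1}\psi(x),\qquad\lambda_s(x)=\lceil\max\{z_s(x),H(x)\}\rceil_b,\qquad x\in U_k.
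\]
Call $(x,s)$ \emph{regular} if $z_s(x)\leq LH(x)$, and let $U$ be the set of such $x\in U_k$. The points of $\Pi_s$ above $U_k$ are independent of the earlier steps. Given those steps, the points $(x,i)\in\Pi_s$ with $x\in U$ and $b^i=\lambda_s(x)$ therefore form a Poisson process with intensity $\bbI_U\lambda_s\D\varrho/m$. Its total mass $\mu$ is at most $bLn/m\leq1/2$. If it is nonempty, \emph{select} one of its points $x$ uniformly at random. Then replace $M$ by
\[
M'=M-\frac1{4m}\int_U\psi\psi^*\D\varrho+\frac{\psi(x)\psi(x)^*}{\lambda_s(x)},
\]
omitting the last term if no point was selected.

We claim that $M'\succ0$ and that, conditionally on the earlier steps, $\bbE(M')^{-1}\preceq M^{-1}$. This is trivial if $\mu=0$. Otherwise write $M^{-1/2}M'M^{-1/2}=I-B+vv^*$, where the terms correspond to those above. Since $z_s\leq\lambda_s$, we have $|v|\leq1$ and $\operatorname{tr}B\leq\mu/4$. Hence $M'\succ0$, and $W=(I-B)^{-1}\preceq2I$. Moreover,
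\[
\bbE vv^*=\frac{1-\mathrm{e}^{-\mu}}{\mu}\,4B\succeq3B.
\]
As $1+v^*Wv\leq3$, the Sherman--Morrison formula gives
\[
\bbE(I-B+vv^*)^{-1}=W-\bbE\frac{Wvv^*W}{1+v^*Wv}\preceq W-WBW=(I-2B)(I-B)^{-2}\preceq I.
\]
This proves the claim. It follows that $\bbE z_s(x)\leq8H(x)$ for all $x\in\Omega$ and all $s$.

\emph{Step 2: the set $S$.} Let $S$ consist of all $(x,i)\in\Pi_s\cup\Pi_s'$, $1\leq s\leq m$, with $x\in\Omega$ and $b^i\leq\lambda_s(x)$. On $U_k$, the function $\lambda_s$ is independent of the points of $\Pi_s\cup\Pi_s'$ above $U_k$. Also $\sum_{b^i\leq\lambda_s}b^i\leq2\lambda_s\leq2b(z_s+H)$. Therefore
\[
\bbE c(S)\leq\frac2m\sum_{s=1}^m\int_\Omega c\cdot2b(\bbE z_s+H)\D\varrho\leq36b\int_\Omega cH\D\varrho.
\]

\emph{Step 3: the lower bound.} Let $a(x)$ be the fraction of indices $s$ for which $(x,s)$ is regular. Fix $k\leq n$. For $p\in\cP_k$ with $\nm{p}_\Omega=1$, put $\omega(p)=\int_{E_k}a|p|^2\D\varrho$.

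Let $S_k\subseteq S$ be the set of selected points that lie above $E_k$. By \eqref{KK} and \eqref{cond}, their levels satisfy
\[
\cK_k\leq H\leq b^i<bLH\leq bL^2H_k\leq b^J\cK_k,
\]
so $S_k\subseteq X_k$. Since $M\succ0$ after step $(k,m)$,
\begin{equation}\label{part1}
|p|_{S_k}^2\geq\omega(p)/4-1/8.
\end{equation}

Next let $S_k'$ consist of all $(x,i)\in\Pi_s'$, $1\leq s\leq m$, such that $x\in\Omega$, $b^i=\lceil LH_k(x)\rceil_b$, and either $x\notin E_k$ or $(x,s)$ is not regular. In the first case $LH_k<H$, and in the second $LH_k\leq LH<z_s$. Thus $S_k'\subseteq S$. Also $S_k'\subseteq X_k$, by \eqref{KK} and \eqref{cond}.

Condition on Step 1. Then $S_k'$ is a Poisson process and $\bbE|p|_{S_k'}^2=1-\omega(p)$. In an $L^2_\varrho(\Omega)$-orthonormal basis of $\cP_k$, each of its points contributes a matrix of norm $b^{-i}H_k(x)\leq1/L$. Apply \eqref{chern}, with the matrix of the quadratic form $\omega$ as the fixed part. Except with probability $k/(4n)^2$,
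\begin{equation}\label{part2}
|p|_{S_k'}^2\geq3/4-\omega(p)\qquad\text{for all such }p.
\end{equation}
The sets $S_k$ and $S_k'$ are disjoint. Adding one quarter of \eqref{part2} to \eqref{part1} gives $|p|_{S\cap X_k}^2\geq1/16$. The failure probabilities for $k\leq n$ sum to at most $1/16$.
\end{proof}

\subsection{Distributing the effort}

Let $\theta=1/(32R^2)$. A \emph{run} draws $\Pi$ and passes through one stage for each space. Jobs keep their accumulated effort from one stage to the next. Let $F$ denote the current set of finished jobs. Stage $k$ ends as soon as
\begin{equation}\label{stop}
|p|_{F\cap X_k}^2\geq\theta\nm{p}^2\qquad\text{for all }p\in\cP_k.
\end{equation}
Until then, the run repeats two steps.
\begin{enumerate}
\item Choose $p\in\cP_k$ with $\nm{p}=1$ that violates \eqref{stop}, by a fixed measurable rule depending only on $\cP_k$ and $F$. For instance, take a lowest eigenvector of the Gram matrix.
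\item Put effort into each unfinished job $\xi=(x,i)\in X_k$ at rate $w_\xi|p(x)|^2$, until some job finishes.
\end{enumerate}
The rates refer to an auxiliary clock, which runs forever if all of them vanish. Stage $k$ needs only the part $X_k$ of $\Pi$. Let $\tau_n\in[1,\infty]$ be the total effort spent by the end of stage $n$, with $\tau_n=\infty$ if that point is never reached.

\begin{lemma}\label{l:run}
If \eqref{cond} holds and $\cB_n(R)<\infty$, then $\bbP(\tau_n\leq q)\geq1/2$ for some $q\lesssim JbR^2\cB_n(R)$.
\end{lemma}

\begin{proof}
Take $\Omega$ with $\cR_n(\Omega)\leq R$ and $\int_\Omega c\,\cK_{n,\Omega}\D\varrho\leq2\cB_n(R)$, and let $S$ be as in Lemma~\ref{l:pool}. Suppose that \eqref{good} holds. During any stage $k\leq n$, the function $p$ in use satisfies $|p|_{S\cap X_k}^2\geq2\theta$ and $|p|_{F\cap X_k}^2<\theta$. So the unfinished jobs of $S$ receive effort at a total rate of at least $\theta$. They can absorb at most $c(S)$ altogether. Hence stage $n$ ends by clock time $c(S)/\theta$.

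We now convert clock time into effort. Stop the run after stage $n$, and let $V(t)$ be the effort spent up to time $t$. Let $k_t$ and $p_t$ be the stage and the function in use at time $t$, with $k_t=n$ and $p_t=0$ once the run has stopped. Compare this run with the run on $\Pi+\delta_\xi$, where $\xi=(x,i)$. An unfinished job affects neither the choice of $p$ nor the rates of other jobs. The two runs therefore agree until $\xi$ finishes, and after that $\xi$ receives nothing. So the rate of $\xi$ at time $t$ in the second run is at most
\[
b^{-i}|p_t(x)|^2\,\bbI\{\cK_{k_t}(x)\leq b^i<b^J\cK_{k_t}(x)\},
\]
where $k_t$ and $p_t$ belong to the first run and do not depend on $\xi$. The integral of this expression against the intensity of $\Pi$ is $2J\nm{p_t}^2\leq2J$. Mecke's formula now gives $\bbE V(t)\leq2Jt$.

Let $t=8\cdot72\,b\,\cB_n(R)/\theta$. By Markov's inequality, each of the events $c(S)/\theta>t$ and $V(t)>16Jt$ has probability at most $1/8$. Thus $\tau_n\leq16Jt$ with probability at least $1-1/16-1/4>1/2$.
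\end{proof}

\subsection{Restarts}

A single run may have infinite expected cost, so we use several. Accepting the first run to succeed could favour atypical samples. We therefore wait until a fixed fraction of some initial segment of the runs has succeeded.

\begin{lemma}\label{l:restart}
Let $0<\gamma\leq1/2$, and let $\tau^{(1)},\tau^{(2)},\ldots$ be i.i.d.\ in $[1,\infty]$ with distribution function $\Phi$. Suppose that $\Phi(q)\geq\gamma$ for some $q<\infty$. Put $\pi_j=\mathrm{e}^{-\gamma j/16}$, and let $T$ be the least number in $\{1,2,4,\ldots\}$ such that
\begin{equation}\label{ballot}
\#\{j\leq l:\tau^{(j)}\leq\pi_jT\}\geq\gamma l/2\qquad\text{for some }l\geq1.
\end{equation}
Then $\sum_j\pi_j\leq16/\gamma$, $\bbE T\leq6q$, and $\bbP(\Phi(T)\leq s)\leq2s/\gamma$ for all $s\geq0$.
\end{lemma}

\begin{proof}
Let $a=\gamma/16$. Then $\sum_j\pi_j=1/(\mathrm{e}^a-1)\leq1/a$. Let $l^*$ be the least $l\geq1$ with $\#\{j\leq l:\tau^{(j)}\leq q\}\geq\gamma l/2$. The binomial Chernoff bound gives $\bbP(l^*>l)\leq\mathrm{e}^{-2al}$. Since $T\leq2q\,\mathrm{e}^{al^*}$, the second claim follows from
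\[
\bbE\,\mathrm{e}^{al^*}\leq1+(\mathrm{e}^a-1)\sum_{l\geq0}\mathrm{e}^{-al}=1+\mathrm{e}^a\leq3.
\]
For the last claim, we may assume that $s<\gamma/2$ and that some $t\in\{1,2,4,\ldots\}$ has $\Phi(t)\leq s$. Take the largest such $t$. If $\Phi(T)\leq s$, then $T\leq t$, so some initial average of the variables $\bbI\{\tau^{(j)}\leq t\}$ is at least $\gamma/2$. Now apply \eqref{max}.
\end{proof}

\subsection{Recovery in $D$}\label{ss:main}

\begin{theorem}\label{t:main}
Let $R\geq1$ and $0<\delta\leq1$. There is a cost-blind hierarchical method with the following properties, for every $c$ and every $n\in\mathcal{N}$ with $\cB_n(R)<\infty$. Its expected cost satisfies
\begin{equation}\label{maincost}
\Cexp(n)\lesssim\delta^{-1}R^2(R\log4n)^\delta\,\cB_n(R).
\end{equation}
Its estimator \eqref{wls} is almost surely unique. For each $f\in L^2_\varrho(D)$ and $0<\epsilon<1$, with probability at least $1-\epsilon$,
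\begin{equation}\label{mainerr}
\nm{f-\hat f_n}\lesssim\frac{R}{\sqrt{\delta\epsilon}}\nm{f-f_n}+R\nm{e}_2\qquad\text{for all }e.
\end{equation}
A variant of the method satisfies both bounds, for all such $n$, with $\delta=1/\log(2R\log4n)$. Its cost is thus $\Cexp(n)\lesssim R^2\log(2R\log4n)\,\cB_n(R)$.
\end{theorem}

\begin{proof}
First keep $b$ and $J$ fixed and assume \eqref{cond}. Take independent runs $j=1,2,\ldots$, let $\pi_j$ be as in Lemma~\ref{l:restart} with $\gamma=1/2$, and start with $T=1$. When $\cP_n$ arrives, continue each run $j$ until it has ended stage $n$, has spent $\pi_jT$ in total, or can make no progress. Runs with $\pi_jT<1$ cannot finish a job and are not started, so only finitely many are active. If, for some $l$, at least $l/4$ of the first $l$ runs have ended stage $n$, stop. Otherwise double $T$ and continue. The value of $T$ is kept for the next space.

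The efforts $\tau_n^{(j)}$ are nondecreasing in $n$. Hence the value of $T$ at which we stop for $\cP_n$ is exactly that of Lemma~\ref{l:restart} for the variables $\tau_n^{(j)}$. The total effort so far is at most $T\sum_j\pi_j\leq32T$. By Lemmas~\ref{l:run} and~\ref{l:restart},
\begin{equation}\label{fixedcost}
\Cexp(n)\lesssim JbR^2\cB_n(R).
\end{equation}

To form $\hat f_n$, take the runs $j\leq l$ that have ended stage $n$. Use their finished jobs in $X_n^{(j)}$, with weights $w_\xi/l\leq1$. By \eqref{stop}, $|p|_w^2\geq\theta\nm{p}^2/4$, so $\nm{p}\leq12R|p|_w$ on $\cP_n$. For $g=f-f_n$,
\[
|g|_w^2\leq\sup_{l\geq1}\frac1l\sum_{j\leq l}|g|_{X_n^{(j)}}^2.
\]
The summands involve all candidates, finished or not, and are i.i.d. By \eqref{mass} and \eqref{max}, the right-hand side is at most $2J\nm{g}^2/\epsilon$ with probability at least $1-\epsilon$. In that case \eqref{lsq} gives
\begin{equation}\label{fixederr}
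\nm{f-\hat f_n}\leq\bigl(1+12R\sqrt{2J/\epsilon}\bigr)\nm{f-f_n}+12R\nm{e}_2.
\end{equation}

It remains to choose the parameters. Let $J=1+\lceil2/\delta\rceil$, and let $b_n$ be the least power of two with $b_n\geq(RL_n)^\delta$. Then \eqref{cond} holds with $b=b_n$. Whenever $b_n$ changes, start the procedure afresh on the remaining spaces. The values of $b$ used up to $\cP_n$ sum to at most $2b_n\leq4(RL_n)^\delta$, and $\cB_k(R)\leq\cB_n(R)$ for $k\leq n$. Summing \eqref{fixedcost} over these values gives \eqref{maincost}, and \eqref{fixederr} gives \eqref{mainerr}.

For the variant, let $b=2$ and let $J_n$ be the least power of two for which \eqref{cond} holds. Then $J_n\lesssim\log(2R\log4n)$. Start afresh whenever $J_n$ changes, and sum in the same way.
\end{proof}

\begin{remark}
By Remark~\ref{r:model}, Theorem~\ref{t:main} also provides hierarchical sampling in the model of \cite{A}, where $c$ is known and evaluations are never interrupted. If a subdomain $\Omega$ is given as well, we may apply the theorem on $\Omega$, with the normalized measure and $R=1$, and then extrapolate. This yields the error bound of Theorem~\ref{t:adcock}, up to a factor $O(\delta^{-1/2})$, at cost $O(\delta^{-1}\log^\delta(4n)\int_\Omega c\,\cK_{n,\Omega}\D\varrho)$.
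\end{remark}

\subsection{The factor $R^2$ is necessary}

Our lower bounds apply to all algorithms, including those that are adaptive, randomized and nonlinear. For $A\geq1$, call an algorithm \emph{$A$-accurate} for $\cP_n$ if, for each $f\in L^2_\varrho(D)$ and noiseless data, it outputs $\hat f$ with $\nm{f-\hat f}\leq A\nm{f-f_n}$ with probability at least $2/3$.

\begin{lemma}\label{l:test}
Suppose that $\nm{\bbI_E}>A\operatorname{dist}(\bbI_E,\cP_n)$. On the input $f=0$, any $A$-accurate algorithm finishes a job in $E$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
On the input $0$, the output is $0$ with probability at least $2/3$. If this happens and no job in $E$ finishes, then the same random choices give the output $0$ on the input $\bbI_E$. That is a failure, so it has probability at most $1/3$.
\end{proof}

\begin{proposition}\label{p:lower}
For every $n$ and $R\geq1$, there are a space $\cP_n$ and a finite family of cost functions, each with $\cB_n(R)\leq n$, with the following property. Any cost-blind algorithm that is $A$-accurate for the whole family, for some $A$, has expected cost at least $R^2n/72$ for one member of it.
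\end{proposition}

\begin{proof}
Let $r=\lfloor R^2\rfloor$ and let $\varrho$ be uniform on an array with $n$ rows and $r$ columns. Let $\cP_n$ consist of the functions that are constant on rows. Let $\Omega$ contain one point of each row, and put $c=1$ on $\Omega$ and $c=r$ elsewhere. Then $\cR_n(\Omega)=\sqrt r\leq R$ and $\cB_n(R)\leq n$.

Choose the points of $\Omega$ independently and uniformly, take $f=0$, and fix a row. By Lemma~\ref{l:test}, a job in this row finishes with probability at least $1/3$. Until that happens, the algorithm behaves as it would if no job in the row could finish. In that fictitious execution, at most $r/6$ points of the row receive one unit of effort before the effort spent on the row reaches $r/6$. The set of these points is independent of the cheap point of the row. So a job in the row finishes that early with probability at most $1/6$. Hence, with probability at least $1/6$, the row receives effort at least $r/6$. Summing over the rows gives an average cost of at least $nr/36\geq nR^2/72$.
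\end{proof}

\section{Recovery using polynomial estimators}\label{s:poly}

We turn to the main example, in which $k$ denotes the degree bound. Fix $A\geq1$. Let $\mathrm{opt}_n(c,A)$ be the infimum, over all $A$-accurate algorithms for $\cP_n$, of the worst-case expected cost over $f$. These algorithms know $c$ and need not be hierarchical.

\subsection{Cells and a lower bound}

For $N\in\mathbb{N}$, introduce coordinates $u\in(0,N)^d$ by $x_j=\cos(\pi u_j/N)$. The unit cubes of the integer grid define a partition $\cQ_N$ of $D$ into $N^d$ cells, and we identify each cell with its cube. Let $\varrho_Q$ be $\varrho$ conditioned on $Q$. In the variable $u$, its density is proportional to $\prod_j\sin(\pi u_j/N)$. A nonnegative concave function on an interval is at most twice its mean, so
\begin{equation}\label{dens}
\D\varrho_Q\leq2^d\D u.
\end{equation}
Define the local quantiles of the cost, and their sum, by
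\[
q_\gamma(Q)=\min\{t:\varrho_Q(c\leq t)\geq\gamma\},\qquad\Sigma_\gamma(N)=\sum_{Q\in\cQ_N}q_\gamma(Q).
\]

\begin{lemma}\label{l:polylower}
Let $\gamma=1/(8A^2)$. There is a constant $\kappa=\kappa(A,d)\geq1$ such that, if $N_k$ is the largest power of two not exceeding $\max\{1,k/\kappa\}$, then $\mathrm{opt}_n(c,A)\geq\Sigma_\gamma(N_k)/3$ for all $c$ and $k$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty((0,1)^d)$ with $0\leq\chi\leq1$ and $\chi=1$ outside a set of volume $2^{-d}\gamma$. Choose $\kappa\geq1$ with $d\nm{\nabla\chi}_\infty^2\leq\gamma\pi^2\kappa^2$. Let $N=N_k$ and $Q\in\cQ_N$. If $N=1$, let $g=1\in\cP_n$. Otherwise $k\geq\kappa N$, and we let $g$ be the translate of $\chi$ to $Q$ in the variable $u$.

The tensor Legendre polynomial of index $\nu$ is an eigenfunction of $-\sum_j\partial_{x_j}(1-x_j^2)\partial_{x_j}$ with eigenvalue $\sum_j\nu_j(\nu_j+1)$. This is at least $k^2/d$ when $|\nu|_1\geq k$. Therefore, in both cases,
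\[
\operatorname{dist}(g,\cP_n)^2\leq\frac d{k^2}\sum_j\int(1-x_j^2)|\partial_{x_j}g|^2\D\varrho=\frac{dN^2}{\pi^2k^2}\int_Q|\nabla_ug|^2\D\varrho\leq\gamma\varrho(Q).
\]
Let $E=\{x\in Q:c(x)\geq q_\gamma(Q)\}$, so that $\varrho_Q(E)\geq1-\gamma$. By \eqref{dens}, $\nm{\bbI_E-g}^2\leq2\gamma\varrho(Q)$. Hence
\[
A^2\operatorname{dist}(\bbI_E,\cP_n)^2\leq6A^2\gamma\varrho(Q)=\tfrac34\varrho(Q)<\nm{\bbI_E}^2.
\]
By Lemma~\ref{l:test}, the expected effort in $Q$ on the input $0$ is at least $q_\gamma(Q)/3$. Now sum over $Q$.
\end{proof}

\subsection{Sampling in the cells}

To match this bound, we must sample in a cell at a price comparable to an unknown quantile, without concentrating on a small cheap subset.

\begin{lemma}\label{l:sampler}
Let $0<\gamma\leq1/2$. There is a cost-blind procedure that returns a finished job in $Q$, at expected effort $O(q_\gamma(Q)/\gamma)$, whose location has density at most $4/\gamma$ with respect to $\varrho_Q$.
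\end{lemma}

\begin{proof}
Let $q=q_\gamma(Q)$. Draw $x_1,x_2,\ldots$ independently from $\varrho_Q$ and put $\tau^{(j)}=c(x_j)$. Find the number $T$ of Lemma~\ref{l:restart} by doubling, giving job $j$ effort up to $\pi_jT$ whenever $\pi_jT\geq1$. The expected effort is at most $96q/\gamma$. Do this twice, independently, and let $T^*$ be the larger result. Then $\bbE T^*\leq12q$ and
\[
\bbE\frac1{\Phi(T^*)}\leq\int_0^\infty\min\Bigl\{1,\frac4{\gamma^2t^2}\Bigr\}\D t=\frac4\gamma.
\]
Now run fresh points from $\varrho_Q$, each with limit $T^*$, until one finishes, and return it. Given $T^*$, its density is at most $1/\Phi(T^*)$. The expected effort of this last phase, given $T^*$, is at most $T^*/\Phi(T^*)\leq q/\Phi(T^*)+T^*/\gamma$. Taking expectations completes the proof.
\end{proof}

The next lemma shows that a bounded number of points in each cell is enough.

\begin{lemma}\label{l:mz}
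Let $\beta,\kappa\geq1$. There is an integer $r=r(\beta,\kappa,d)$ such that the following holds with $\sigma=\frac12(8d\beta)^{-r}$. Suppose that each $Q\in\cQ_N$ contains $m_0$ points $u^{(i)}$ with
\begin{equation}\label{local}
\frac1{m_0}\sum_i|P(u^{(i)})|^2\geq\sigma^2\sup_Q|P|^2
\end{equation}
for all polynomials $P$ in $u$ of total degree less than $r$. Give these points the weight $\varrho(Q)/m_0$. Then $|p|_w\geq\sigma\nm{p}/2$ for every polynomial $p$ in $x$ of degree at most $2\kappa N$ in each variable.
\end{lemma}

\begin{proof}
Extend the change of variables to all $u\in\mathbb{R}^d$. A grid cube $Q$ with centre $u^Q$ is mapped to a cell of measure
\[
\varrho(Q)=\prod_j|\sin(\pi u_j^Q/N)|\sin(\pi/(2N)).
\]
Since $|\sin(\pi u_j^Q/N)|\geq1/N$, moving a cube by $l$ steps along one axis changes this number by a factor of at most $1+\pi|l|$. For continuous $h$ with period $2N$ in each variable, let
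\[
\tnm{h}^2=2^{-d}\sum_Q\varrho(Q)\sup_Q|h|^2,
\]
where the sum is over one period. Translation by $s$ along an axis then has norm $O((1+|s|)^{1/2})$. If $|h|$ is even in each variable, then $\tnm{h}^2=\sum_{Q\in\cQ_N}\varrho(Q)\sup_Q|h|^2$.

Let $h(u)=p(x(u))$, so that $\nm{p}\leq\tnm{h}$. This is a trigonometric polynomial of exponential type at most $2\pi\kappa$ in each variable. The Riesz interpolation formula for bounded functions of this type \cite[Ch.~11]{Bo} reads
\[
\partial_jh(u)=\frac{2\kappa}{\pi}\sum_{l\in\mathbb{Z}}\frac{(-1)^l}{(l+1/2)^2}\,h\Bigl(u+\frac{l+1/2}{2\kappa}\mathbf{e}_j\Bigr).
\]
It gives $\tnm{\partial_jh}\leq C_0\kappa\tnm{h}$ with an absolute constant $C_0$, and the same applies to each derivative of $h$. Let $P_Q$ be the Taylor polynomial of $h$ at $u^Q$ of total degree $r-1$. Then $\sup_Q|h-P_Q|\leq\sum_{|\nu|_1=r}\sup_Q|\partial^\nu h|/\nu!$, and hence
\[
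\Bigl(\sum_{Q\in\cQ_N}\varrho(Q)\sup_Q|h-P_Q|^2\Bigr)^{1/2}\leq\varepsilon_r\tnm{h},\qquad\varepsilon_r=\frac{(C_0d\kappa)^r}{r!}.
\]
Choose $r$ with $\varepsilon_r\leq\sigma/4$, which is possible because $r!$ grows faster than any exponential. By \eqref{local} and two applications of the triangle inequality,
\[
|p|_w\geq\bigl(\sigma(1-\varepsilon_r)-\varepsilon_r\bigr)\tnm{h}\geq\sigma\nm{p}/2.\qedhere
\]
\end{proof}

\subsection{Optimal cost for every cost function}

\begin{theorem}\label{t:poly}
Consider the main example. Let $A\geq1$, and let $\gamma$ and $N_k$ be as in Lemma~\ref{l:polylower}. There is a cost-blind hierarchical method such that, for every $c$ and $k$,
\[
\Cexp(n)\lesssim_{A,d}\Sigma_\gamma(N_k)\leq3\,\mathrm{opt}_n(c,A).
\]
Its estimator \eqref{wls} is almost surely unique. For every $f\in L^2_\varrho(D)$ and all noise with $|e_i|\leq\eta$,
\[
\bigl(\bbE\nm{f-\hat f_n}^2\bigr)^{1/2}\lesssim_{A,d}\nm{f-f_n}+\eta.
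\]
\end{theorem}

\begin{proof}
Let $\beta=2^{d+3}/\gamma$. Take $\kappa$ from Lemma~\ref{l:polylower}, and $r$ and $\sigma$ from Lemma~\ref{l:mz}. By \eqref{dens}, Lemma~\ref{l:sampler} with parameter $\gamma/2$ returns a point $u$ of $Q$ with Lebesgue density at most $\beta$.

The inequality of Brudnyi and Ganzburg \cite{BG} states that $\sup_Q|P|\leq(4d/|E|)^r\sup_E|P|$ for real polynomials of total degree at most $r$ and measurable subsets $E$ of the unit cube $Q$. It extends to complex $P$ by taking the real part of a unimodular multiple. Thus, for $P\neq0$, the set where $|P|\leq2\sigma\sup_Q|P|$ has volume at most $1/(2\beta)$. It follows that
\[
\bbE|P(u)|^2\geq2\sigma^2\sup_Q|P|^2.
\]
In a fixed basis of these polynomials on the unit cube, the entries of the empirical Gram matrix are averages of bounded variables. By Chebyshev's inequality and equivalence of norms, there is therefore an $m_0=m_0(A,d)$ such that $m_0$ independent points of this kind satisfy \eqref{local} with probability at least $1/2$.

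The method is as follows. Whenever $N_k$ takes a new value $N$, draw batches of $m_0$ points in each $Q\in\cQ_N$ until one satisfies \eqref{local}. Use the accepted batches, with weights $\varrho(Q)/m_0$, for all $k$ with $N_k=N$.

Since $k\leq2\kappa N_k$, Lemma~\ref{l:mz} gives $\nm{p}\leq(2/\sigma)|p|_w$ on $\cP_n$. Conditioning on acceptance at most doubles densities, so each point has density at most $16/\gamma$ with respect to $\varrho_Q$. Hence $\bbE|f-f_n|_w^2\leq(16/\gamma)\nm{f-f_n}^2$. The weights sum to one, so $|e|_w\leq\eta$. The error bound now follows from \eqref{lsq}.

By Lemma~\ref{l:sampler} and Wald's identity, the expected effort for the value $N$ is $O_{A,d}(\Sigma_{\gamma/2}(N))$. Let $N\leq N_k$ be a power of two. Let $Q\in\cQ_N$, and let $Q'$ range over the cells of $\cQ_{N_k}$ inside $Q$. Put $t=2\sum_{Q'}\varrho_Q(Q')q_\gamma(Q')$. By Markov's inequality, the cells with $q_\gamma(Q')\leq t$ have total $\varrho_Q$-measure at least $1/2$. Therefore $q_{\gamma/2}(Q)\leq t$. Since $\varrho_Q(Q')\leq2^d(N/N_k)^d$ by \eqref{dens}, we obtain
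\[
\Sigma_{\gamma/2}(N)\leq2^{d+1}(N/N_k)^d\,\Sigma_\gamma(N_k).
\]
Summing this geometric series and applying Lemma~\ref{l:polylower} gives the cost bound.
\end{proof}

The constant in the error bound is in general larger than $A$. What matters is that neither constant depends on $n$ or $c$.

\begin{corollary}\label{c:alg}
Let $c(x)=\prod_{j=1}^d(1-x_j^2)^{-\alpha}$ with $\alpha\geq0$. The method of Theorem~\ref{t:poly} satisfies
\[
\Cexp(n)\lesssim_{A,d,\alpha}
\begin{cases}
n,&\alpha<1/2,\\
n\log^d(2n),&\alpha=1/2,\\
n^{2\alpha},&\alpha>1/2,
\end{cases}
\]
and $\mathrm{opt}_n(c,A)$ is bounded below by a positive multiple of the same quantity.
\end{corollary}

\begin{proof}
In the variable $u$ we have $c=\prod_j\sin(\pi u_j/N)^{-2\alpha}$. By concavity, each sine is at most twice its value at the centre of $Q$, throughout $Q$. It is at least $2s$ times that value at all points of $Q$ whose distance from the faces is at least $s$. For $s=2^{-d-2}/d$, these points have $\varrho_Q$-measure at least $1/2$, by \eqref{dens}. So $q_\gamma(Q)$ is comparable to the value of $c$ at the centre, and
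\[
\Sigma_\gamma(N)\asymp_{d,\alpha}\Bigl(\sum_{l=1}^N(N/l)^{2\alpha}\Bigr)^d.
\]
Now use $N_k^d\asymp_{A,d}n$ and Theorem~\ref{t:poly}.
\end{proof}

\begin{remark}
For $d=1$ and $\alpha>1/2$, the hierarchical scheme of \cite[Thm.~3]{A} needs $\alpha$ and has cost $O(n^{2(\alpha+\delta)}\log n)$. The nonhierarchical scheme of \cite[Thm.~4]{A} has cost $O(n^{2\alpha}\log n)$. Both $L^2$ error bounds carry a factor $n$. Corollary~\ref{c:alg} improves on both with a single method. That method also handles singularities of $c$ at unknown interior locations, for which either of the two earlier schemes can have infinite expected cost.
\end{remark}

\section{Conclusions and open problems}\label{s:concl}

The best cost bound available from the Christoffel--Remez recipe of \cite{A} can be attained, and its logarithm reduced, by a hierarchical method that does not know the cost function. The price is a factor $R^{2+\delta}$, of which $R^2$ is necessary. For polynomials on a cube, the cost is optimal up to constants for each individual cost function, at the expense of a constant in the accuracy.

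Several questions remain. We do not know whether the factor $(R\log4n)^\delta$ in \eqref{maincost} can be removed for general spaces. Theorem~\ref{t:main} competes with $\cB_n(R)$, whereas Theorem~\ref{t:poly} competes with all algorithms, and it would be useful to know for which other spaces the stronger comparison is possible. The constants in Theorem~\ref{t:poly} grow rapidly with $A$ and $d$, and we have not tried to optimize them. Finally, our analysis does not cover spaces that are chosen using earlier samples.

\end{document}
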